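# Delta-convexity and Sobolev regularity of vector-valued functions associated with second-order and symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applying a scalar function $f$ to spectral values gives a map $f^{\rm soc}$ associated with the second-order cone, and more generally a map $f^V$ on any Euclidean Jordan algebra $V$. These maps are known to inherit Lipschitz continuity, differentiability and semismoothness from $f$. We extend this inheritance to nonsmooth properties of second and higher order. For every $k\ge0$, the $k$-th derivative of $f^V$ is delta-convex if and only if that of $f$ is. For integers $m\ge2$ and $1\le p<\infty$, a continuous $f$ lies in $W^{m,p}_{\rm loc}$ if and only if composition with $f^V$ preserves locally bounded $W^{m,p}_{\rm loc}$ maps. The projection onto any symmetric cone is delta-convex, and acts boundedly on the Besov spaces $B^s_{p,q}$ for $1\le p<\infty$, $1\le q\le\infty$ and $0<s<1+1/p$. For real symmetric $r\times r$ matrices, the least Lipschitz constant of a convex control function for this projection has exact order $r$.

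## 1. Introduction

Let $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}: |x_2|\le x_1\}$, $n\ge2$, be the second-order cone (SOC). It is the cone of squares of a Euclidean Jordan algebra of rank two. In any Euclidean Jordan algebra $V$ of rank $r$, an element can be written $x=\sum_{i=1}^r\lambda_ic_i$, with spectral values $\lambda_i$ and a Jordan frame $c_1,\dots,c_r$ [9]. For $f:\mathbb R\to\mathbb R$, put
$$f^V(x)=\sum_{i=1}^r f(\lambda_i)c_i. \tag{1}$$
For the SOC, the spectral values are $x_1\mp|x_2|$ and (1) is written $f^{\rm soc}$. For the space $\mathcal S^r$ of real symmetric matrices it is written $f^{\rm mat}$. The choice $f(t)=t_+$ gives the projection $[x]_+$ onto the cone of squares $\mathcal K$, which is used to turn second-order cone complementarity problems (SOCCP) into equations.

Chen, Chen and Tseng [4] proved that $f^{\rm soc}$ inherits continuity, Lipschitz continuity, directional, Fréchet and continuous differentiability, and semismoothness from $f$. Their work builds on the matrix case [5]. Extensions were given for Jordan algebras by Sun and Sun [18], and for spectral operators of matrices by Ding, Sun, Sun and Toh [7, 8].

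These properties do not bound the variation of the derivative. For example, a primitive of $t\sin(1/t)$ is $C^1$ and strongly semismooth, yet its derivative has unbounded variation. The property that provides such a bound is *delta-convexity*: each component is a difference of convex functions. For scalar-valued spectral functions, delta-convexity transfers because convexity does [6, 13]; see [16] for consequences for eigenvalues. That argument is unavailable for (1). If $f^{\rm mat}$ is convex in the cone order on $\mathcal S^2$, then $f$ must be $C^2$ [12], so $t_+$ is not a difference of two such functions.

We prove the following results, which to our knowledge are new.

- In the setting of Sec. 2, which includes Jordan algebras and singular values, an equivariant map is delta-convex if and only if its restriction to the diagonal is (Prop. 1).
- On $\mathcal S^r$, $r\ge2$, the best Lipschitz constant of a control function for $[\,\cdot\,]_+$ lies between $r/20$ and $5r$ (Prop. 2).
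- $D^kf^V$ inherits delta-convexity from $f^{(k)}$, with constants depending only on $k$ and the rank. For the SOC they are independent of $n$ (Prop. 3).
- For integers $m\ge2$ and $1\le p<\infty$, composition with $f^V$ preserves locally bounded $W^{m,p}_{\rm loc}$ maps under the weakest possible assumption, $f\in W^{m,p}_{\rm loc}$ (Prop. 4).
- If $f(0)=0$ and $f''$ is a finite measure, composition with $f^V$ is bounded on $B^s_{p,q}$ for $1\le p<\infty$, $1\le q\le\infty$ and $0<s<1+1/p$ (Prop. 5).

The scalar case of Prop. 4 is due to Bourdaud [1], who also gave sufficient conditions for functions of several variables [2]. The scalar model for Prop. 5 is the truncation theorem of Bourdaud and Meyer [3] and Oswald [15]. We do not treat noninteger orders above $1+1/p$.

Throughout, $|\cdot|$ is a Euclidean norm. Jordan algebras carry the trace inner product, which gives the Frobenius norm on $\mathcal S^r$ and $\sqrt2$ times the usual norm for the SOC. The unit is $e$. Multilinear maps carry the operator norm. Mollifiers are nonnegative and radial, and the one with parameter $\varepsilon$ is supported in the ball of radius $\varepsilon$.

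## 2. Basic properties

Let $F$ map an open convex subset of a Euclidean space into a finite-dimensional normed space $Y$. Following [19], a finite convex function $\Phi$ *controls* $F$ if $\Phi+\xi\circ F$ is convex for every linear functional $\xi$ of norm at most one. For continuous $F$, this means
$$\Big\|F(x)+F(y)-2F\Big(\frac{x+y}2\Big)\Big\|\le\Phi(x)+\Phi(y)-2\Phi\Big(\frac{x+y}2\Big). \tag{2}$$
If $F$ and $\Phi$ are $C^2$, it means $\|D^2F[h,h]\|\le D^2\Phi[h,h]$. Polarization and scaling then give
$$\|D^2F[h,k]\|^2\le D^2\Phi[h,h]\,D^2\Phi[k,k]. \tag{3}$$
Control is a local property, and it is preserved under sums, averages and mollification.

We say $F$ is *delta-convex (DC) at $x$* if it has a control function near $x$. Equivalently, its components are differences of convex functions near $x$. Maps with locally Lipschitz derivative are DC, products of DC functions are DC, and a map that is DC at every point of the space has a global control function [10].

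We call $F$ *$L$-controlled* if it is $L$-Lipschitz on the whole space and has an $L$-Lipschitz control function. A compactly supported DC map is $L$-controlled for some $L$. Indeed, replace a control function $\Phi$ by $\inf_y\{\Phi(y)+L|\cdot-y|\}$, which agrees with $\Phi$ near the support when $L$ is large.

Next we describe the spectral structure that we use. Let a compact Lie group $G$, with Lie algebra $\mathfrak g$, act orthogonally on a Euclidean space $V$. Suppose there is an orthogonal decomposition
$$V=\Sigma\oplus\bigoplus_{\alpha\in\Delta}V_\alpha,\qquad V_\alpha\ne\{0\},$$
where $\Delta\subset\Sigma$ consists of $R$ pairwise nonparallel unit vectors. Write $\alpha(a)=\langle\alpha,a\rangle$, and decompose vectors as $H=h+\sum_\alpha H_\alpha$. Let $\mathcal W$ be the group generated by the reflections of $\Sigma$ in the hyperplanes $\ker\alpha$. We assume:

- **(S1)** $\mathcal W$ permutes $\pm\Delta$, and each element of $\mathcal W$ is the restriction of an element of $G$.
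- **(S2)** Each $G$-orbit meets $\Sigma$ in exactly one $\mathcal W$-orbit, and $\mathfrak ga\perp\Sigma$ for all $a\in\Sigma$.
- **(S3)** For each $\alpha$ there is a linear map $H\mapsto X_H$ from $V_\alpha$ to $\mathfrak g$ with $X_Ha=\alpha(a)H$ for all $a\in\Sigma$.

These are standard properties of the following examples.

*Jordan algebras* [9, Ch. IV]. Take $G$ to be the identity component of the automorphism group and $\Sigma$ the span of a Jordan frame. The $V_\alpha$ are the nonzero Peirce spaces $V_{ij}$, $i<j$, with $\alpha=(c_i-c_j)/\sqrt2$. If $L_x$ denotes multiplication by $x$, then $X_H=2\sqrt2\,[L_H,L_{c_i}]$. Since $\|L_H\|\le|H|$ and $\|L_{c_i}-\frac12I\|\le\frac12$, we have $\|X_H\|\le2\sqrt2|H|$.

*Singular values.* For $V=\mathbb R^{p\times q}$ with $p>q$, take $G=O(p)\times O(q)$ and let $\Sigma$ be the diagonal matrices. Then $\Delta$ consists of the $e_i$ and the $(e_i\pm e_j)/\sqrt2$, $i<j$. More generally, (S1)–(S3) hold for the Cartan subspaces of [13], and for products of examples.

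Call $ga$ *regular* if $g\in G$, $a\in\Sigma$ and $\alpha(a)\neq0$ for all $\alpha$. For a $\mathcal W$-invariant function $\psi$ on $\Sigma$, put $\widehat\psi(ga)=\psi(a)$. The next lemma collects familiar facts, with proofs for completeness.

**Lemma 1.** *Under (S1)–(S3), the following hold.*

(a) *Near any regular point, one can write $x=g(x)a(x)$ with smooth $g(x)\in G$ and $a(x)\in\Sigma$. If $a$ and $ga$ are regular points of $\Sigma$, then $g\Sigma=\Sigma$.*

(b) *In each direction, almost every line consists of regular points.*

(c) *If $\psi$ is $L$-Lipschitz, so is $\widehat\psi$. If $\psi$ is smooth near a regular $a\in\Sigma$, then*
$$D^2\widehat\psi(a)[H,H]=D^2\psi(a)[h,h]+\sum_\alpha\frac{\partial_\alpha\psi(a)}{\alpha(a)}|H_\alpha|^2. \tag{4}$$

*Proof.* (a) By (S3), the map $(H,b)\mapsto\exp(\sum_\alpha X_{H_\alpha})b$ on $\Sigma^\perp\times\Sigma$ has invertible derivative at $(0,a)$ when $a$ is regular. This gives the first claim. By (S2) and (S3), $\Sigma$ is the normal space of the orbit at each regular point of $\Sigma$. This gives the second.

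(b) Let $a\in\ker\alpha$, $Z\in\mathfrak g$ and $H\in V_\alpha$. Since $X_Ha=0$ and $X_H\alpha=H$,
$$\langle Za,H\rangle=-\langle[X_H,Z]a,\alpha\rangle=0.$$
Thus $\mathfrak ga+\ker\alpha$ is orthogonal to $\mathbb R\alpha\oplus V_\alpha$, and the map $(g,a)\mapsto ga$ on $G\times\ker\alpha$ has rank at most $\dim V-2$. Project along the given direction and apply Sard's theorem.

(c) For regular $a$, a nearest point $b\in Gy$ to $a$ satisfies $b\perp\mathfrak ga$, so $b\in\Sigma$. Hence $|\psi(a)-\widehat\psi(y)|\le L|a-y|$. Density and invariance give the Lipschitz bound. Near a regular point, $\nabla\widehat\psi$ is equivariant and restricts to $\nabla\psi$. Its derivative at $a$ in the direction $H_\alpha=X_{H_\alpha}a/\alpha(a)$ is therefore
$$X_{H_\alpha}\nabla\psi(a)/\alpha(a)=\partial_\alpha\psi(a)H_\alpha/\alpha(a).$$
This proves (4). ∎

If a convex function is invariant under the reflection in $\ker\alpha$, then the quotient $\partial_\alpha\psi(a)/\alpha(a)$ is nonnegative wherever it is defined. We use this several times.

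## 3. Results for equivariant and matrix-valued functions

Let $G$ also act continuously by linear isometries on $Y$. A map $F:V\to Y$ is *equivariant* if $F(gx)=gF(x)$. Fix $c$ such that $\|X_H\|\le c|H|$, as an operator on both $V$ and $Y$, for all $\alpha$ and $H\in V_\alpha$. Allowing an arbitrary $Y$ will let us apply the next result to higher derivatives.

For a function $\varphi$ on $\Sigma$, set
$$\pi_{\alpha,\tau}a=a-\tau\alpha(a)\alpha,\qquad \pi_\alpha=\pi_{\alpha,1},\qquad \varphi_\alpha(a)=\int_0^1\varphi(\pi_{\alpha,\tau}a)\,d\tau .$$

**Proposition 1.** *Assume (S1)–(S3). Let $F:V\to Y$ be equivariant, and put $E=F|_\Sigma$.*

(a) *Suppose $E$ is $L$-Lipschitz and is controlled by a $\mathcal W$-invariant $L$-Lipschitz function $\varphi$. Then $F$ is Lipschitz with constant $L_1=(1+2cR)L$, and it is controlled by $\widehat\psi$, where*
$$\psi(a)=\varphi(a)+c\sum_\alpha\varphi_\alpha(a)+L_2\sum_\alpha|\alpha(a)|,\qquad L_2=cL+2cRL_1. \tag{5}$$
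*In particular, $F$ is $C(c,R)L$-controlled.*

(b) *For $a\in\Sigma$ and $g\in G$, the map $F$ is DC at $ga$ if and only if $E$ is DC at $a$.*

*Proof.* (a) The function $\psi$ is convex and $\mathcal W$-invariant. The map $F$ is continuous because $E$ is continuous and $G$ is compact.

Mollify $E$ and $\varphi$ on $\Sigma$ to get $E^\varepsilon$ and $\varphi^\varepsilon$. Define $\psi^\varepsilon$ by (5) with $\varphi^\varepsilon$ in place of $\varphi$. By Lemma 1(a), $F^\varepsilon(ga)=gE^\varepsilon(a)$ is well defined, smooth and equivariant on the regular set. Fix a regular $a$, let $\varepsilon\le\min_\alpha|\alpha(a)|$, and put
$$Q=\sum_\alpha|H_\alpha|^2/|\alpha(a)|.$$

*First derivatives.* Equivariance gives $DF^\varepsilon(x)Xx=XF^\varepsilon(x)$ for $X\in\mathfrak g$. Hence
$$DF^\varepsilon(a)H_\alpha=X_{H_\alpha}E^\varepsilon(a)/\alpha(a). \tag{6}$$
The group $\exp(tX_{H_\alpha})$ fixes $\pi_\alpha a$, so
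$$X_{H_\alpha}E(\pi_\alpha a)=0. \tag{7}$$
Since $\|E^\varepsilon(a)-E(\pi_\alpha a)\|\le2L|\alpha(a)|$, we obtain $\|DF^\varepsilon(a)\|\le L_1$.

*Second derivatives along the orbit.* Differentiating the equivariance identity gives
$$D^2F^\varepsilon(a)[Xa,K]=X\,DF^\varepsilon(a)K-DF^\varepsilon(a)XK.$$
Take $X=X_{H_\alpha}/\alpha(a)$ and $K=H_\beta$, and then interchange $\alpha$ and $\beta$. This yields
$$\|D^2F^\varepsilon(a)[H_\alpha,H_\beta]\|\le\frac{2cL_1|H_\alpha||H_\beta|}{\max\{|\alpha(a)|,|\beta(a)|\}}.$$
The maximum is at least the geometric mean, so Cauchy–Schwarz gives
$$\sum_{\alpha,\beta}\|D^2F^\varepsilon(a)[H_\alpha,H_\beta]\|\le2cRL_1Q. \tag{8}$$

*Mixed second derivatives.* Write $E^\varepsilon(a)/\alpha(a)=w_\alpha(a)+\rho_\alpha(a)$, where
$$w_\alpha(a)=\int_0^1DE^\varepsilon(\pi_{\alpha,\tau}a)\alpha\,d\tau,\qquad \rho_\alpha(a)=\frac{E^\varepsilon(\pi_\alpha a)}{\alpha(a)}.$$
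Differentiating (6) along $h\in\Sigma$ gives
$$D^2F^\varepsilon(a)[h,H_\alpha]=X_{H_\alpha}Dw_\alpha(a)h+X_{H_\alpha}D\rho_\alpha(a)h.$$
We have $Dw_\alpha(a)h=\int_0^1D^2E^\varepsilon(\pi_{\alpha,\tau}a)[\alpha,\pi_{\alpha,\tau}h]\,d\tau$. Since $\partial_\alpha\varphi^\varepsilon$ vanishes on $\ker\alpha$,
$$\int_0^1D^2\varphi^\varepsilon(\pi_{\alpha,\tau}a)[\alpha,\alpha]\,d\tau=\frac{\partial_\alpha\varphi^\varepsilon(a)}{\alpha(a)}\le\frac L{|\alpha(a)|}.$$
By (3) and Cauchy–Schwarz,
$$\|Dw_\alpha(a)h\|^2\le \frac{L}{|\alpha(a)|}\,D^2(\varphi^\varepsilon)_\alpha(a)[h,h].$$
Therefore
$$2\|X_{H_\alpha}Dw_\alpha(a)h\|\le cL\frac{|H_\alpha|^2}{|\alpha(a)|}+c\,D^2(\varphi^\varepsilon)_\alpha(a)[h,h]. \tag{9}$$

*Summation.* The function $\psi^\varepsilon-L_2|\alpha(\cdot)|$ is convex and invariant under reflection in $\ker\alpha$. So (4) gives
$$D^2\widehat{\psi^\varepsilon}(a)[H,H]\ge D^2\psi^\varepsilon(a)[h,h]+L_2Q.$$
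Combining this with (8), (9) and the control of $E^\varepsilon$ by $\varphi^\varepsilon$, we get
$$\Big\|D^2F^\varepsilon(a)[H,H]-2\sum_\alpha X_{H_\alpha}D\rho_\alpha(a)h\Big\|\le D^2\widehat{\psi^\varepsilon}(a)[H,H]. \tag{10}$$

*Passage to the limit.* Let $x(t)=x_0+tK$ be a line of regular points. On a small compact interval, write $x(t)=g(t)a(t)$ smoothly and put $H(t)=g(t)^{-1}K$. By (S2), the $\Sigma$-component of $H(t)$ is $\dot a(t)$. For $\|\xi\|\le1$ and small $\varepsilon$, (10) gives
$$\frac{d^2}{dt^2}\big(\widehat{\psi^\varepsilon}+\xi\circ F^\varepsilon\big)(x(t))\ge2\sum_\alpha\xi\Big(g(t)X_{H_\alpha(t)}\frac d{dt}\rho_\alpha(a(t))\Big).$$
Expand $H_\alpha(t)$ in a fixed basis of $V_\alpha$. For each basis vector $B$, (7) shows that $X_B\rho_\alpha(a(t))\to0$ uniformly as $\varepsilon\to0$. All other coefficients are smooth and independent of $\varepsilon$. So the right side tends to zero in distributions.

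Thus $\widehat\psi+\xi\circ F$ is convex on the line. The first-derivative bound shows that $F$ is $L_1$-Lipschitz there. By Lemma 1(b) and continuity, both statements hold on every line. Lemma 1(c) bounds the Lipschitz constant of $\widehat\psi$.

(b) "Only if" follows by equivariance and restriction. Conversely, suppose $E$ is DC at $a$. By (S1), it is DC near $\mathcal Wa$. Choose a smooth, compactly supported, $\mathcal W$-invariant cutoff $\chi$ that equals one near $a$ and is supported where $E$ is DC. The equivariant map $\widehat\chi F$ restricts to $\chi E$, which is $L$-controlled for some $L$. By (S1), the $\mathcal W$-average of a control function is again one. So (a) applies to $\widehat\chi F$, which equals $F$ near $ga$. ∎

For matrix functions we can determine the order of the best constant. On diagonal matrices, $[\,\cdot\,]_+$ is controlled by $\sum_i(\lambda_i)_+$, whose Lipschitz constant is $\sqrt r$. Passing to all symmetric matrices costs a further factor of order $\sqrt r$.

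We use the Daleckii–Krein formula [11, Thm. 2.3.1]. If $f\in C^k$, then $f^{\rm mat}\in C^k$. If $A=\sum_j\mu_jP_j$, with orthogonal projectors summing to $I$, then
$$D^kf^{\rm mat}(A)[B_1,\dots,B_k]=\sum_{\sigma\in S_k}\sum_{j_0,\dots,j_k}f[\mu_{j_0},\dots,\mu_{j_k}]\,P_{j_0}B_{\sigma(1)}P_{j_1}\cdots B_{\sigma(k)}P_{j_k}, \tag{11}$$
where $f[\cdots]$ is a divided difference. It suffices that $f$ be $C^k$ near the spectrum.

**Proposition 2.** *On $\mathcal S^r$, $r\ge2$, with the Frobenius norm, the following hold.*

(a) *If $f$ is continuous and $f''$ is a finite signed measure, then $f^{\rm mat}$ has a control function with Lipschitz constant at most $5r\,|f''|(\mathbb R)$.*

(b) *Every control function for $[\,\cdot\,]_+$ has Lipschitz constant at least $r/20$.*

*Proof.* Let $f_0(t)=t_+$ and $F=f_0^{\rm mat}$. Let $A=\operatorname{diag}(\lambda)$ have distinct nonzero entries, and put $d_{ij}=|\lambda_i-\lambda_j|$. By (11),
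$$\big(D^2F(A)[H,H]\big)_{ik}=2\sum_jf_0[\lambda_i,\lambda_j,\lambda_k]H_{ij}H_{jk}. \tag{12}$$
The divided difference vanishes when its arguments have the same sign. If $x$ has the opposite sign to both $y$ and $z$, then
$$f_0[x,y,z]=\frac{|x|}{|x-y||x-z|}\le\frac1{\operatorname{diam}\{x,y,z\}}. \tag{13}$$

(a) With the first two sums taken over ordered pairs, put
$$Q_1=\sum_{\lambda_i\lambda_j<0}\frac{H_{ij}^2}{d_{ij}},\qquad Q_2=\sum_{i\ne j}\frac{H_{ij}^2}{d_{ij}},\qquad Q_3=\sum_{i<j}\frac{(\lambda_iH_{jj}-\lambda_jH_{ii})^2}{(\lambda_i^2+\lambda_j^2)^{3/2}}.$$
Let $B_2$ have off-diagonal entries $|H_{ij}|/\sqrt{d_{ij}}$ and zero diagonal. Let $B_1$ keep only those entries with $\lambda_i\lambda_j<0$.

By (13), the terms of (12) with $j\notin\{i,k\}$ are bounded entrywise by $2(B_1B_2+B_2B_1)$. They therefore have norm at most $4\sqrt{Q_1Q_2}$. The remaining terms occur only when $\lambda_i\lambda_k<0$, and their sum has modulus
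$$2|H_{ik}|\,|\lambda_iH_{kk}-\lambda_kH_{ii}|/d_{ik}^2.$$
They have norm at most $2\sqrt{Q_1Q_3}$.

Consider the spectral functions
$$\Phi_1=\sum_i(\lambda_i)_+,\qquad \Phi_2=\sum_{i<j}\Big(|\lambda_i-\lambda_j|+\sqrt{\lambda_i^2+\lambda_j^2}\Big).$$
They are convex [6], with Lipschitz constants at most $\sqrt r$ and $2r^{3/2}$. By (4), their second derivatives in the direction $H$ are $Q_1$ and at least $2Q_2+Q_3$, respectively. Hence
$$|D^2F(A)[H,H]|\le\sqrt{12\,Q_1(2Q_2+Q_3)}\le D^2\Phi(A)[H,H],$$
where
$$\Phi=\sqrt3\,\big(\sqrt{2r}\,\Phi_1+\Phi_2/\sqrt{2r}\big). \tag{14}$$
The Lipschitz constant of $\Phi$ is at most $2\sqrt6\,r<5r$.

On almost every line, the eigenvalues are simple and analytic and have finitely many zeros. At a zero of $\lambda_i$, the derivative of $F$ along the line jumps by $JP_i$, where $J\ge0$ is the jump of the derivative of $\Phi_1$. Since $|P_i|=1$ and $\sqrt{6r}\ge1$, the function $\Phi$ controls $F$ on the line. By continuity it controls $F$ everywhere.

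In general, put $\mu=f''$. Then $f(t)$ is an affine function plus $\int\big((t-s)_+-(-s)_+\big)\,d\mu(s)$. So
$$\int\big(\Phi(A-sI)-\Phi(-sI)\big)\,d|\mu|(s)$$
is the required control function.

(b) Let a $\Lambda$-Lipschitz function control $F$. Average it over orthogonal conjugations, and mollify both it and $F$ on $\mathcal S^r$. Apply (4), and pass to a subsequential limit of the gradients at $A$. Since $F$ is smooth near $A$, we obtain $\gamma\in\mathbb R^r$ with $|\gamma|\le\Lambda$ such that
$$|D^2F(A)[H,H]|\le\sum_{i\ne j}\frac{\gamma_i-\gamma_j}{\lambda_i-\lambda_j}H_{ij}^2\qquad\text{whenever }\operatorname{diag}H=0. \tag{15}$$
In particular, $\gamma$ is ordered like $\lambda$.

Let $N=\lfloor r/2\rfloor$, and let the entries of $A$ include $\lambda_{\pm l}=\pm2^l$ for $1\le l\le N$. Put $b_l=\gamma_l-\gamma_{-l}$. Taking $H$ supported on the pair $(1,-1)$ in (12) and (15) gives $b_1\ge1/2$.

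For $l<N$, take $H_{l+1,l}=u$ and $H_{l,-l}=v$, with all other pairs zero. The $(l+1,-l)$ entry of (12) is $2^{-l}uv/3$. So (15) gives
$$\frac{\sqrt2}3|uv|\le2(\gamma_{l+1}-\gamma_l)u^2+b_lv^2\qquad\text{for all }u,v.$$
Hence $(\gamma_{l+1}-\gamma_l)b_l\ge1/36$. Since $b_{l+1}\ge b_l+\gamma_{l+1}-\gamma_l$, we get $b_{l+1}^2\ge b_l^2+1/18$, and so $b_l^2\ge l/18$. Finally,
$$\Lambda^2\ge\frac12\sum_{l=1}^Nb_l^2\ge\frac{N(N+1)}{72}\ge\frac{r^2-1}{288}\ge\frac{r^2}{400}.\qquad∎$$

## 4. Relating the vector-valued function to the matrix-valued function

From now on, $V$ is a Euclidean Jordan algebra of rank $r$, and $\Sigma$ is the span of a fixed Jordan frame. Let $\Theta$ be the convex hull of this frame. Let $Y_k$ be the space of $k$-linear maps $V^k\to V$, with $Y_0=V$. We obtain the derivatives of $f^V$ on $\Sigma$ from the identity $f^V(x)=f^{\rm mat}(L_x)e$, which is the device used for the SOC in [4, Lemma 1].

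**Lemma 2.** *For each $k\ge0$ there is a $Y_k$-valued measure $M_k$ on $\Theta$, of total variation at most $C(r,k)$, with the following property. If $f\in C^k(\mathbb R)$, then $f^V\in C^k$ and*
$$D^kf^V(a)=\int_\Theta f^{(k)}(\langle\theta,a\rangle)\,dM_k(\theta)\qquad(a\in\Sigma). \tag{16}$$
*Consequently, $\|D^kf^V(x)\|\le C(r,k)\|f^{(k)}\|_\infty$ for all $x\in V$.*

*Proof.* If $x=\sum\lambda_ic_i$, then $L_xc_i=\lambda_ic_i$ and $e=\sum c_i$. Hence $f^V(x)=f^{\rm mat}(L_x)e$.

For $a\in\Sigma$, the operator $L_a$ acts on the Peirce space $V_{ij}$, $i\le j$, as the scalar $\langle(c_i+c_j)/2,a\rangle$. Apply (11) with the Peirce projectors. These do not depend on $a$, and there are at most $r(r+1)/2$ of them.

By the Hermite–Genocchi formula, each divided difference is $1/k!$ times the average of $f^{(k)}$ over convex combinations of its nodes. This gives (16). The bound on $M_k$ follows from $\|L_H\|\le|H|$ and $|e|=\sqrt r$. The last claim follows by equivariance. ∎

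## 5. Delta-convexity and Sobolev properties of the vector-valued function

We begin with delta-convexity. A map $F:V\to V$ is *$\mathcal K$-convex* if $\langle\xi,F\rangle$ is convex for all $\xi\in\mathcal K$.

**Proposition 3.** *For every integer $k\ge0$, the following hold.*

(a) *Let $\gamma:\mathbb R\to\mathbb R$ be convex and $L$-Lipschitz. There is a convex $CL$-Lipschitz function $\Phi$ on $V$, with $C=C(r,k)$, that has the following property. Whenever $f\in C^k(\mathbb R)$ and $f^{(k)}$ is $L$-Lipschitz and controlled by $\gamma$, the map $D^kf^V$ is $CL$-Lipschitz and controlled by $\Phi$.*

(b) *For any $f:\mathbb R\to\mathbb R$, the derivative $D^kf^V$ exists near $x$ and is DC at $x$ if and only if $f^{(k)}$ exists near, and is DC at, each spectral value of $x$.*

(c) *$f$ is DC on $\mathbb R$ if and only if $f^V$ is a difference of two $\mathcal K$-convex maps.*

*Proof.* (a) The map $D^kf^V:V\to Y_k$ is equivariant. We may take $c=2\sqrt2(k+1)$, and $R\le r(r-1)/2$. By (16), the restriction of $D^kf^V$ to $\Sigma$ is $C(r,k)L$-Lipschitz and is controlled by
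$$a\mapsto\int_\Theta\gamma(\langle\theta,a\rangle)\,d|M_k|(\theta).$$
Average this function over $\mathcal W$ and apply Prop. 1(a). The resulting function (5) does not depend on $f$.

(b) "If." Multiply $f$ by a smooth cutoff that equals one near the spectral values and is supported where $f^{(k)}$ is DC. This does not change $f^V$ near $x$. By the Leibniz rule, the new $f^{(k)}$ is compactly supported and DC, so (a) applies.

"Only if." Use $f(\lambda_i+t)=\langle f^V(x+tc_i),c_i\rangle$, where $c_1,\dots,c_r$ is a Jordan frame of $x$.

(c) If $f$ is DC, then by (b) the map $f^V$ has a global control function $\Phi$. Since $|\xi|\le\langle\xi,e\rangle$ for $\xi\in\mathcal K$, both $f^V+\Phi e$ and $\Phi e$ are $\mathcal K$-convex. Conversely, use $f(t)=\langle f^V(te),e\rangle/r$. ∎

We next show that the $p$-th power of a higher derivative of $f^V$ is dominated by the Hessian of a Lipschitz convex function. A subscript $\delta$ denotes mollification on $V$.

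**Lemma 3.** *Let $m\ge2$, $1\le p<\infty$ and $f\in C_c^\infty(\mathbb R)$. There is a convex function $\Phi$ on $V$, with Lipschitz constant at most $C\|f^{(m)}\|_p^p$, such that*
$$\big|D^m(f^V)_\delta(x)[H,\dots,H]\big|^p\le C\,|H|^{mp-2}\,D^2\Phi_\delta(x)[H,H] \tag{17}$$
*for all $x,H\in V$ and $\delta>0$. Here $C=C(r,m,p)$.*

*Proof.* Put $L=\|f^{(m)}\|_p^p$ and $\gamma(t)=\int(t-s)_+|f^{(m)}(s)|^p\,ds$. Take $\Phi$ from Prop. 3(a) with $k=m-2$.

For $\tau>0$, let $f_2$ be the $m$-fold primitive, starting from $-\infty$, of
$$\operatorname{sign}(f^{(m)})\,\big(|f^{(m)}|-\tau\big)_+,$$
and put $f_1=f-f_2$. Both functions are $C^m$, and
$$|f_1^{(m)}|\le\tau,\qquad |f_2^{(m)}|\le\tau^{1-p}|f^{(m)}|^p.$$
So $\tau^{p-1}f_2^{(m-2)}$ is $L$-Lipschitz and controlled by $\gamma$. Therefore $\tau^{1-p}\Phi$ controls $D^{m-2}f_2^V$.

Mollify, and apply Lemma 2 to $f_1$. For $|H|=1$ this gives
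$$\big|D^m(f^V)_\delta(x)[H,\dots,H]\big|\le C\tau+\tau^{1-p}D^2\Phi_\delta(x)[H,H].$$
Since $\Phi$ does not depend on $\tau$, we may take $\tau^p=D^2\Phi_\delta(x)[H,H]$, or let $\tau\to0$ if this number is zero. Homogeneity in $H$ gives (17). ∎

For a general map on $V$, membership in $W^{m,p}_{\rm loc}$ need not even survive restriction to a hyperplane. For $f^V$, it survives composition with every locally bounded map of the same regularity. The proof combines Lemma 3 with the integration by parts that Bourdaud used for scalar functions [1, 2].

**Proposition 4.** *Let $f:\mathbb R\to\mathbb R$ be continuous, let $m\ge2$ be an integer, and let $1\le p<\infty$. The following are equivalent.*

(a) *$f\in W^{m,p}_{\rm loc}(\mathbb R)$.*

(b) *$f^V\in W^{m,p}_{\rm loc}(V;V)$.*

(c) *For every $d$, every open $\Omega\subset\mathbb R^d$ and every locally bounded $u\in W^{m,p}_{\rm loc}(\Omega;V)$, we have $f^V\circ u\in W^{m,p}_{\rm loc}(\Omega;V)$.*

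*Proof.* Taking $u$ to be the identity shows that (c) implies (b). Under (b), the continuous map $f^V$ is $W^{m,p}_{\rm loc}$ on almost every line parallel to $e$. Since $\langle f^V(x+te),c_1\rangle=f(\lambda_1+t)$ for $x=\sum\lambda_ic_i$, this gives (a).

To prove that (a) implies (c), first let $f\in C_c^\infty(\mathbb R)$ and $u\in C_c^\infty(\mathbb R^d;V)$, with $\|u\|_\infty\le A$. Let $\partial$ be the derivative in any fixed direction. We claim that
$$\|\partial^m(f^V\circ u)\|_p\le C\Big(\sum_{j=1}^{m-1}\|f^{(j)}\|_\infty A^{j-1}+\|f^{(m)}\|_pA^{m-1-1/p}\Big)\|\partial^mu\|_p, \tag{18}$$
with $C=C(V,m,p)$. We use the Gagliardo–Nirenberg inequality [14], applied on lines and then integrated:
$$\|\partial^lu\|_{mp/l}\le CA^{1-l/m}\|\partial^mu\|_p^{l/m},\qquad1\le l\le m. \tag{19}$$

By the chain rule, $\partial^m(f^V\circ u)$ is a sum of terms
$$D^jf^V(u)[\partial^{l_1}u,\dots,\partial^{l_j}u],\qquad l_i\ge1,\quad l_1+\dots+l_j=m.$$
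For $j<m$, Lemma 2, Hölder's inequality and (19) give the bounds in (18).

For $j=m$, take $\Phi$ from Lemma 3. Integration by parts gives
$$\begin{aligned}
\int|\partial u|^{mp-2}D^2\Phi_\delta(u)[\partial u,\partial u]
&=-\int\big\langle\nabla\Phi_\delta(u),\partial\big(|\partial u|^{mp-2}\partial u\big)\big\rangle\\
&\le C\|f^{(m)}\|_p^p\,\|\partial u\|_{mp}^{mp-2}\,\|\partial^2u\|_{mp/2}\\
&\le C\|f^{(m)}\|_p^p\,A^{mp-p-1}\,\|\partial^mu\|_p^p.
\end{aligned}$$
Apply (17) and let $\delta\to0$. This proves (18).

Next let $u\in W^{m,p}$ be bounded and compactly supported, and let $u_\nu$ be its mollifications. Applying (19) to differences shows that $\partial^lu_\nu\to\partial^lu$ in $L^{mp/l}$. Along a subsequence converging almost everywhere, each chain-rule term then converges in $L^p$. So (18) holds for this $u$.

Now let $f\in W^{m,p}(\mathbb R)$ have compact support, and let $f_\nu$ be its mollifications. They converge to $f$ in $W^{m,p}$, and hence in $C^{m-1}$. The map $f\mapsto f^V\circ u$ is linear, so (18) shows that $\partial^m(f_\nu^V\circ u)$ is Cauchy in $L^p$. Also $f_\nu^V\circ u\to f^V\circ u$ uniformly. Thus $\partial^m(f^V\circ u)\in L^p$ in every direction. By polarization, all partial derivatives of order $m$ lie in $L^p$, and so $f^V\circ u\in W^{m,p}_{\rm loc}$.

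The general case follows by multiplying first $u$ and then $f$ by cutoff functions. ∎

The function $t_+$ does not satisfy Prop. 4(a). The next result applies to it. Put
$$\delta_hu(y)=u(y+h)+u(y-h)-2u(y).$$
For $0<s<2$, the space $B^s_{p,q}(\mathbb R^d;V)$ has norm $\|u\|_p+[u]$, where $[u]$ is the norm of $h\mapsto|h|^{-s}\|\delta_hu\|_p$ in $L^q(dh/|h|^d)$.

**Proposition 5.** *Let $f$ be continuous, with $f(0)=0$ and $f''$ a finite signed measure. Let $1\le p<\infty$, $1\le q\le\infty$ and $0<s<1+1/p$. Then*
$$\|f^V\circ u\|_{B^s_{p,q}}\le C(r,s,p)\big(\|f'\|_\infty+|f''|(\mathbb R)\big)\|u\|_{B^s_{p,q}}$$
*for all $u\in B^s_{p,q}(\mathbb R^d;V)$.*

*Proof.* The function $f$ is controlled by $\int\big((t-\sigma)_+-(-\sigma)_+\big)\,d|f''|(\sigma)$. By Prop. 3(a), $F=f^V$ is $L$-controlled with $L=C(r)\big(\|f'\|_\infty+|f''|(\mathbb R)\big)$. In particular, $\|F\circ u\|_p\le L\|u\|_p$.

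Let $\Phi$ be an $L$-Lipschitz control function with $\Phi(0)=0$, and put
$$\omega_h=\delta_h(\Phi\circ u)+L|\delta_hu|.$$
The midpoint of $u(y+h)$ and $u(y-h)$ is at distance $|\delta_hu(y)|/2$ from $u(y)$. So (2) gives
$$\omega_h\ge0,\qquad|\delta_h(F\circ u)|\le\omega_h+L|\delta_hu|. \tag{20}$$

For a positive integer $N$ and any function $v$,
$$\delta_{Nh}v=\sum_{|k|<N}(N-|k|)\,\delta_hv(\cdot+kh).$$
Applying this to $v=\Phi\circ u$ gives
$$\sum_{|k|<N}(N-|k|)\,\omega_h(\cdot+kh)\le\omega_{Nh}+L\sum_{|k|<N}(N-|k|)\,|\delta_hu(\cdot+kh)|.$$
The terms on the left are nonnegative, so the $L^p$ norm of the left side is at least
$$\Big(\sum_{|k|<N}(N-|k|)^p\Big)^{1/p}\|\omega_h\|_p\ge\tfrac12N^{1+1/p}\|\omega_h\|_p.$$
Consequently,
$$\|\omega_h\|_p\le2N^{-1-1/p}\|\omega_{Nh}\|_p+2NL\|\delta_hu\|_p. \tag{21}$$

Choose $N$ with $2N^{s-1-1/p}\le\frac12$. Let $S_\varepsilon$ be the norm of $|h|^{-s}\|\omega_h\|_p$ in $L^q(dh/|h|^d)$ over $|h|>\varepsilon$. It is finite because $\|\omega_h\|_p\le8L\|u\|_p$. By (21),
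$$S_\varepsilon\le\tfrac12S_\varepsilon+2NL[u].$$
Letting $\varepsilon\to0$ and using (20), we obtain $[F\circ u]\le(4N+1)L[u]$. ∎

The threshold $1+1/p$ cannot be raised. For $f(t)=t_+$ and $u(y)=y_1e$ near the origin, the composition is $(y_1)_+e$, which does not belong locally to $B^s_{p,q}$ for any $s>1+1/p$.

## 6. Applications to SOCCP

Let $\mathcal K$ be a product of second-order cones. The SOCCP asks for $x,y\in\mathcal K$ and $\zeta$ with $\langle x,y\rangle=0$ and $F_0(x,y,\zeta)=0$. As recalled in [4, Sec. 6], this is equivalent to
$$\mathcal H(x,y,\zeta):=\big(x-[x-y]_+,\;F_0(x,y,\zeta)\big)=0.$$
Suppose $F_0$ is DC, as it is when its derivative is locally Lipschitz. Then Prop. 3 shows that $\mathcal H$, and hence the merit function $|\mathcal H|^2$, is DC. The same holds for every symmetric cone.

For a single SOC, the control function can be written down. When $n\ge3$, every line lies in a subalgebra isomorphic to $\mathcal S^2$, and the case $n=2$ follows by restriction. Take $r=2$ in (14), pass to the usual norm of $\mathbb R^n$, and round the coefficients up. This shows that, in the usual norm, $[x]_+$ is controlled for every $n\geq 2$ by
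$$3\big((x_1-|x_2|)_++(x_1+|x_2|)_+\big)+2|x_2|+|x|.$$

Prop. 1 also covers the Fischer–Burmeister function. As in [17], write $(A^2+B^2)^{1/2}=(Z^TZ)^{1/2}$, where $Z\in\mathbb R^{2r\times r}$ stacks $A,B\in\mathcal S^r$. The map $Z\mapsto(Z^TZ)^{1/2}$ is equivariant with values in $\mathcal S^r$, and its restriction to diagonal matrices is $a\mapsto\operatorname{diag}(|a_i|)$. Hence $A+B-(A^2+B^2)^{1/2}$ is DC. The SOC version follows by restriction, because $x\mapsto x_1I+\sum_i(x_2)_i\Gamma_i$ is a Jordan embedding when the $\Gamma_i$ are anticommuting real symmetric involutions.

Finally, for complementarity conditions imposed pointwise on functions, Prop. 5 with $p=q=2$ gives
$$\|[u]_+\|_{H^s}\le C_s\|u\|_{H^s}\qquad(0<s<3/2)$$
for the projection onto $\mathcal K^n$, with $C_s$ independent of $n$.
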